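# Sampling a Metamodel Without Replacement: How Many Synthetic Simulation Runs Are as Good as Real Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative metamodel is meant to stand in for a simulator, but existing theory does not allow its outputs to be analyzed as real runs. We determine how many of them can be, in the linear quantile model with four derivatives. If the trained metamodel draws independently, as current methods do, the answer is of order $n^{12/13}$ for $n$ offline runs. Below this order the joint total variation error can tend to zero, and above it the error of every such method tends to one. We then construct a generator that subtracts each synthetic run from its own summary of the data. Apart from an arbitrarily slowly growing number of extreme values, it is indistinguishable from the simulator, even under adaptive queries, for as long as the requested runs carry less Fisher information than the offline dataset. No algorithm can pass this threshold, which is linear in $n$. Confidence intervals for arbitrary estimands can thus be computed from synthetic runs by ordinary output analysis, using $O(n^{1/10})$ quantile regressions and no bootstrap retraining.

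**Keywords:** conditional uncertainty quantification; generative metamodeling; quantile regression; comparison of experiments

## 1. Introduction

Many decisions must be made immediately after a covariate vector is observed, when there is no time to run a simulator. Hong et al. (2023) proposed learning a fast generator of the simulator's output offline, so that the estimand can be chosen online. Their method, QRGMM, interpolates linear regression quantiles. Liang and Zhang (2026) accelerated it by cubic Hermite interpolation (E-QRGMM), in order to obtain covariate-dependent confidence intervals by bootstrap retraining.

The available theory falls short of this aim. It controls the law of one draw, or the quantile function on a fixed central range, and the coverage of the E-QRGMM intervals is supported by experiments. The underlying difficulty is that the dataset has no replications at the observed covariate $x^*$. With replications, standard output analysis would apply.

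We therefore ask whether replications can be manufactured. *How many synthetic runs can be produced from $n$ offline runs so that their joint law is close, in total variation, to that of fresh runs of the simulator?* Such closeness transfers every statistical guarantee from real runs to synthetic ones, whatever the estimand. Our contributions are as follows.

- We construct a sequential generator and prove that no adaptive user can distinguish it from the simulator, up to a few extreme values, until a Fisher information budget is spent (Theorem 1).
- We prove that this budget is exact (Theorem 2). In a homoscedastic model, $n$ scattered runs are worth $n/(1+D^2)$ runs at $x^*$, where $D$ is the Mahalanobis distance from $x^*$ to the design mean.
- We prove that generators with independent draws have capacity of order $n^{12/13}$, with matching bounds (Theorem 3). The impossibility covers QRGMM, E-QRGMM and deep generative models, however they are trained.

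Section 2 reviews related work and Section 3 states the problem. Section 4 gives the algorithm, Section 5 the theory, and Section 6 its consequences for inference. Section 7 concludes. Proofs are in the appendices.

## 2. Related literature

**Inference from quantile regression.** Chernozhukov et al. (2013) and Belloni et al. (2019) justify resampling for smooth functionals of the quantile process on a fixed range of levels. Volgushev et al. (2019) reconstruct the process from sparse grids, and Chernozhukov (2005) treats extreme levels. The cell scores of Section 4.2 are essentially those that Chen et al. (2017) use for efficient estimation at finitely many levels. These works concern estimators, not the joint law of a generated sample.

**Comparison of experiments.** Hansen and Torgersen (1974) showed that one linear normal experiment with known variance can reproduce another exactly when its information matrix is larger. Theorem 2 is a counterpart in which the entire conditional law is unknown. Localization by a pilot estimate and Gaussian approximation of cell counts come from asymptotic equivalence theory (Nussbaum, 1996; Carter, 2002). The regression theory of Grama and Nussbaum (2002) assumes a known parametric family of response laws. Meister and Reiß (2013) show that boundary observations behave differently, which underlies our Proposition 1.

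**Synthetic samples.** Awan and Cai (2020) show that $n$ draws from a fitted parametric model do not have the law of a real sample. Resampling given an approximately sufficient statistic appears there, in Barber and Janson (2022), and in the sample amplification work of Axelrod et al. (2022). Those papers reproduce the experiment that was observed, whereas we move to new covariates. Our update has the opposite sign to predictive resampling (Fong et al., 2023), which adds each draw to the data. Tran et al. (2026) study bootstrap consistency for independent draws from generative models. Theorem 3 uses ideas from nonparametric testing (Ingster and Suslina, 2003) and from bias–variance tradeoffs (Low, 1995).

## 3. Problem formulation

The dataset consists of $n$ independent pairs $(x_i,y_i)$, where $y_i$ is a run of the simulator $Y(x)$ at $x_i$. Let $G(z)=1/(1+e^{-z})$ be the logistic distribution function and $d=G'$.

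**Assumption 1.** The $x_i$ are copies of a vector $X$ in a compact set $\mathcal X\subset\mathbb R^p$, with $\mathbb E[XX^\top]\succ0$. The quantile function of $Y(x)$ is $Q(\tau\mid x)=x^\top\beta(\tau)$ for all $\tau\in(0,1)$ and $x\in\mathcal X$.

**Assumption 2.** The curve $b=\beta\circ G$ belongs to the class $\mathcal B(L)$ of $C^4$ curves with nowhere vanishing derivative such that
$$\|b^{(j)}(z)\|\le L\,x^\top b'(z)\qquad(1\le j\le4,\ z\in\mathbb R,\ x\in\mathcal X).$$

On a bounded range of $z$, this inequality follows from the assumptions of Liang and Zhang (2026). We require one constant for all $z$. This holds, for example, in location–scale models with scale bounded away from zero and normal, half-normal, uniform or Student $t$ errors.

For local statements, let $\mathcal U_\eta(b)$ consist of the curves $b+g$ with $g\in C^4$ compactly supported and $\|g^{(j)}\|\le\eta\|b'\|$ for $0\le j\le4$. We always take $\eta$ small enough that $\mathcal U_\eta(b)\subset\mathcal B(2L)$.

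**Error.** Given a list of queries $x_1^*,\dots,x_K^*\in\mathcal X$, a *generator* $\mathcal A$ is any randomized map from the dataset to $\mathbb R^K$. To *clip* a response at $x$ is to project it onto $[Q(k/n\mid x),Q(1-k/n\mid x)]$. Let $\mathrm{err}_k(\mathcal A,b)$ be the total variation (TV) distance between the law of the clipped output and that of $K$ clipped independent real runs. The law of the output includes the randomness of the dataset, as a coverage probability does. We write $\mathrm{err}_0$ when there is no clipping.

More generally, a *procedure* chooses each query, or stops, using the earlier responses and its own random seed. It may know $b$. Its *transcript* is its sequence of queries and responses.

**Load.** For a nonzero, compactly supported Lipschitz function $g:\mathbb R\to\mathbb R^p$, put
$$I_x(g)=\int\Big[\Big(d\,\frac{x^\top g}{x^\top b'}\Big)'\Big]^2\frac{\mathrm dz}{d},\qquad I(g)=\mathbb E\,I_X(g).$$
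For smooth $g$, $I_x(g)$ is the Fisher information of one run at $x$ along the path $b+tg$. The *load* of a list of queries is
$$\lambda=\sup_g\frac{\sum_{l=1}^K I_{x_l^*}(g)}{n\,I(g)}.$$
If $g$ is a scalar function times $b'$, then $I_x(g)$ does not depend on $x$. Hence $\lambda\ge K/n$.

## 4. Generative metamodeling without replacement

Fix $\varepsilon\in(0,1/4)$ and integers $k=k_n\to\infty$ with $k=o(n)$. Set
$$N(z)=ne^{-|z|},\qquad S=\lceil\log(n/k)\rceil+1,\qquad T=\lfloor\log(n/\sqrt k)\rfloor .$$
Then $T-S\to\infty$.

### 4.1 Pilot fit

Cut each interval $[i,i+1]$, $-T\le i<T$, into $\lceil N(i)^{1/10}\rceil$ equal *pilot intervals*. At each endpoint $z$, fit a linear quantile regression at level $G(z)$ to the first $n_0=\lceil\varepsilon n\rceil$ runs. This takes $O(n^{1/10})$ regressions, tails included.

Assign to each endpoint the slope of the cubic through four consecutive fits, its own among them. Let $\hat b:[-T,T]\to\mathbb R^p$ be the resulting cubic Hermite interpolant, and put $\hat a_x=\|\hat b'\|\,x/(x^\top\hat b')$.

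### 4.2 Cells and scores

Next cut each $[i,i+1]$ into $\lceil N(i)^{8/25}\rceil$ equal parts. The resulting $m=O(n^{8/25})$ *knots* divide $\mathbb R$ into cells $(z_{j-1},z_j]$, two of which are unbounded. Let $\pi_j=G(z_j)-G(z_{j-1})$.

Regard $h\in\mathbb R^{pm}$ as a function from the knots to $\mathbb R^p$. Define vectors $t_{x,j}\in\mathbb R^{pm}$ and matrices $\Gamma_x$ by
$$t_{x,j}^\top h=\frac{(\hat a_x^\top h)(z_j)-(\hat a_x^\top h)(z_{j-1})}{\pi_j},\qquad \Gamma_x=\sum_j\pi_j\,t_{x,j}t_{x,j}^\top,$$
where values at $\pm\infty$ are zero. Note that $\sum_j\pi_jt_{x,j}=0$.

The *output cells* are formed from the knots in $[-S,S]$ alone. The same formulas give $\pi_j^\circ$, $t_{x,j}^\circ$ and $\Gamma_x^\circ$, and $\Gamma_x^\circ\preceq\Gamma_x$ by Cauchy–Schwarz.

For $i>n_0$, let $J_i$ be the index $j$ with $x_i^\top\hat b(z_{j-1})<y_i\le x_i^\top\hat b(z_j)$, reading $x_i^\top\hat b(\pm\infty)$ as $\pm\infty$. Put $M=\sum_{i>n_0}\Gamma_{x_i}$.

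### 4.3 The generator

> **Algorithm 1.**
>
> *Offline stage.* Draw $\zeta\sim\mathcal N(0,\varepsilon M)$ and set
> $$W_0=\frac{\zeta+\sum_{i>n_0}t_{x_i,J_i}}{1+\varepsilon},\qquad M_0=\frac{M}{1+\varepsilon}.$$
>
> *Online stage.* On receiving the $l$-th query $x$:
>
> 1. Set $M_l=M_{l-1}-\Gamma_x^\circ$. Halt unless $M_l\succeq\varepsilon M$.
> 2. Draw an output cell $J=j$ with probability proportional to
> $$\pi_j^\circ\exp\{-\tfrac12(W_{l-1}-t_{x,j}^\circ)^\top M_l^{-1}(W_{l-1}-t_{x,j}^\circ)\}.$$
> 3. Set $W_l=W_{l-1}-t_{x,J}^\circ$.
> 4. Draw a logistic variable conditioned to lie in cell $J$, and let $Z$ be its projection onto $[-S,S]$. Return $x^\top\hat b(Z)$.

If a quantity is undefined, or a list is unfinished at halting, the remaining outputs are set to zero.

Steps 1 and 3 remove the synthetic run from the summary of the data, as in sampling without replacement. The matrices are block tridiagonal, and each score involves at most two adjacent knots. For fixed $p$, forming $M$ therefore takes $O(nm)$ operations and a query takes $O(m)$.

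## 5. Theoretical analysis

Assumptions 1 and 2 are in force. Constants $c,C$ depend only on $L$, $\varepsilon$, $\mathcal X$ and the law of $X$. The lemmas and Theorem 1 hold for all large $n$, uniformly over $b\in\mathcal B(L)$ and $x\in\mathcal X$. Write $\sigma=\|b'\|$ and $\delta=N^{-1/10}$, and let $N_j,\delta_j$ be the values of $N,\delta$ at a finite endpoint of cell $j$.

We first state four lemmas, which are proved in Appendix A.

**Lemma 1 (Pilot accuracy).** With probability tending to one, $\|\hat b^{(j)}-b^{(j)}\|\le C\sigma\delta^{4-j}$ for $0\le j\le3$ on every pilot interval.

Let $\mathcal H$ be the $\sigma$-field generated by the pilot runs and all offline covariates. Let $\mathcal E\in\mathcal H$ be the event that the bounds of Lemma 1 hold and that the empirical law of $(x_i)_{i>n_0}$ is within bounded-Lipschitz distance $\kappa_n$ of the law of $X$. We choose $\kappa_n\to0$ slowly enough that $\mathbb P(\mathcal E)\to1$.

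**Lemma 2 (Information comparison).**

(a) $I_x(g)\le CI(g)$ and $|I_x(g)-I_{\tilde x}(g)|\le C\|x-\tilde x\|I(g)$. A load of at most one changes by $O(\eta)$ over $\mathcal U_\eta(b)$.

(b) On $\mathcal E$, $M\succ0$ and $\Gamma_x\preceq(C/n)M$.

(c) On $\mathcal E$, every list of load at most $1-4\varepsilon$ satisfies $\sum_l\Gamma^\circ_{x_l^*}\preceq(1-2\varepsilon)M$.

The *truncated simulator* returns a fresh real run projected onto $[x^\top\hat b(-S),x^\top\hat b(S)]$. It halts by the rule in step 1, which involves only $\mathcal H$ and the queries. The next two lemmas apply to both systems of cells, conditionally on $\mathcal H$ and on the event $\mathcal E$.

**Lemma 3 (Exponential-family surrogate).** There is a vector $h_0$, common to all $x$ and both systems, such that the probabilities $q_{x,j}\propto\pi_j\exp(t_{x,j}^\top h_0)$ satisfy
$$|t_{x,j}^\top h_0|\le C\delta_j^3,\qquad|q_{x,j}/\pi_j-1-t_{x,j}^\top h_0|\le C\delta_j^6.\tag{1}$$
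The Kullback–Leibler (KL) divergence of the cell label of a real run from $q_x$ is at most $Ck^{-1/50}/n$. The same bound holds for the divergence of a truncated real run from a *surrogate run*, defined by drawing $J\sim q_x^\circ$ and applying step 4.

**Lemma 4 (Exchanging one run for a Gaussian increment).** Let $B\succeq\varepsilon M$, and let $J\sim q_x$ and $\zeta\sim\mathcal N(0,B)$ be independent. Then the law of $t_{x,J}+\zeta$ is within TV distance $Ck^{-1/100}/n$ of $\mathcal N(\Gamma_xh_0,\Gamma_x+B)$.

These lemmas yield the main theorem. It and the remaining results of this section are proved in Appendix B.

**Theorem 1 (Emulation of the simulator).** On $\mathcal E$, the following hold.

(a) A real run falls beyond each truncation bound with probability at most $k/n$.

(b) For every procedure, the conditional laws given $\mathcal H$ of its transcripts with Algorithm 1 and with the truncated simulator are within TV distance $Ck^{-1/100}$.

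(c) The algorithm does not halt while the load of the queries made is at most $1-4\varepsilon$. It answers at most $n$ queries.

Thus at most $2k$ runs are truncated on average, and $k$ may grow arbitrarily slowly. The user need not know the load, because the halting rule is computed from the data. The next result shows that the budget cannot be enlarged.

**Theorem 2 (Sharp threshold).** Fix $b\in\mathcal B(L)$ and a sequence of query lists with loads $\lambda_n$.

(a) If $\limsup\lambda_n<1$, then for small enough $\varepsilon$ and $\eta$, Algorithm 1 satisfies $\sup_{\tilde b\in\mathcal U_\eta(b)}\mathrm{err}_k(\mathcal A,\tilde b)\to0$.

(b) If $\liminf\lambda_n>1$, then for every $\eta>0$,
$$\liminf_{n\to\infty}\ \inf_{\mathcal A}\ \sup_{\tilde b\in\mathcal U_\eta(b)}\mathrm{err}_k(\mathcal A,\tilde b)>0 .$$

Now let all $K$ queries equal a fixed $x^*$. Call a generator *memoryless* if it constructs a probability law $\hat P$ from the dataset and auxiliary randomness, and returns $K$ independent draws from $\hat P$. All generators compared by Liang and Zhang (2026) are memoryless.

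**Theorem 3 (Capacity of memoryless generators).**

(a) If $K/n^{12/13}\to0$, some memoryless generator has $\sup_{b\in\mathcal B(L)}\mathrm{err}_0(\mathcal A,b)\to0$.

(b) If $K/n^{12/13}\to\infty$, then for every $b\in\mathcal B(L)$ and $\eta>0$, every sequence of memoryless generators has $\sup_{\tilde b\in\mathcal U_\eta(b)}\mathrm{err}_k(\mathcal A,\tilde b)\to1$. The same holds for $\mathrm{err}_0$.

Dependence among the draws is therefore necessary for linear capacity. So is some allowance for extreme values.

**Proposition 1 (Clipping cannot be dropped).** There are a design, a constant $L$ and a covariate $x^*$ such that $\liminf_n\inf_{\mathcal A}\sup_{b\in\mathcal B(L)}\mathrm{err}_0(\mathcal A,b)>0$ whenever $\liminf K/n>0$.

## 6. Covariate-dependent uncertainty quantification

### 6.1 The value of an offline run

Define $\rho(x^*)=\inf_gI(g)/I_{x^*}(g)$, which lies in $[c,1]$. A list of $K$ queries at $x^*$ has load $K/(n\rho(x^*))$. By Theorem 2, the dataset is worth $n\rho(x^*)$ runs at $x^*$, to first order.

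In the location–scale model $Y(x)=x^\top\mu+(x^\top\gamma)\xi$, the direction of $b'$ is constant. The infimum then reduces to one between quadratic forms on $\mathbb R^p$, giving
$$\rho(x^*)=\frac{(x^{*\top}\gamma)^2}{x^{*\top}\big(\mathbb E[XX^\top/(X^\top\gamma)^2]\big)^{-1}x^*}.$$
This does not depend on the law of $\xi$. With an intercept and constant scale it equals $1/(1+D^2)$, as stated in the introduction.

### 6.2 Arbitrary estimands

**Corollary 1.** Let $K\le(1-4\varepsilon)\rho(x^*)n$, and consider any interval computed from the order statistics of ranks $2k+1,\dots,K-2k$. Its law under Algorithm 1 is within TV distance $o(1)$ of its law under $K$ real runs at $x^*$, uniformly over $\mathcal B(L)$ and $x^*\in\mathcal X$. Moreover, if $Kk=o(n)$, the transcript of any procedure with at most $K$ queries is within $o(1)$ of its transcript with the untruncated simulator.

*Proof.* By Theorem 1(a), with probability tending to one at most $2k$ real runs fall beyond each bound, so truncation leaves the stated order statistics unchanged. If $Kk=o(n)$, then with probability tending to one no run is truncated, and the load is $o(1)$ by Lemma 2(a). Apply Theorem 1(b) and (c). ∎

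Both coverage and the distribution of the width are inherited, with no condition on the estimand. Examples are order-statistic intervals for quantiles and binomial intervals for survival probabilities.

For the mean, take $K\asymp n$ and $k=\lceil\log n\rceil$, and winsorize $2k$ values at each end. If a moment of order above two exists, this changes the sum by $o_P(\sqrt K)$ and the sum of squares by $o_P(K)$. The usual $t$ interval thus remains asymptotically valid. The last assertion of the corollary also covers sequential methods, such as ranking and selection.

### 6.3 Multivariate outputs

Liang and Zhang (2026) leave multivariate outputs open. Adaptivity lets us treat the coordinate-by-coordinate model of Hong et al. (2023).

**Corollary 2.** Fix a simulator with output $(Y^1,\dots,Y^r)$. Suppose that each $Y^j$, given $x$ and the earlier coordinates, satisfies Assumptions 1 and 2 with a known feature vector of $(x,Y^1,\dots,Y^{j-1})$ as its covariate. Chain $r$ copies of Algorithm 1. If $Kk=o(n)$, the transcript of any procedure with at most $K$ queries is within TV distance $o(1)$ of its transcript with the simulator.

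*Proof.* Condition on the offline covariates and the first $r-1$ offline output coordinates. Regard the first $r-1$ generators as part of the procedure. By Theorem 1, the last generator can be replaced by the true conditional simulator at cost $o(1)$. Absorb that simulator into the procedure and repeat for coordinates $r-1,\dots,1$. ∎

## 7. Conclusion and discussion

An offline dataset can be exchanged for any simulation experiment of smaller Fisher information, up to a few extreme values, and for none of larger information. Independent sampling from a fitted model realizes only a vanishing fraction of this value.

The results assume a correctly specified linear quantile model of fixed dimension. They are asymptotic: the exponent $1/100$ is not optimized, and we make no claim about small samples. Theorem 3 concerns treating generated values as replications, and does not imply that bootstrap intervals from E-QRGMM are invalid. The least smoothness that permits linear capacity remains open.

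## References

- Awan, J., Cai, Z., 2020. One step to efficient synthetic data. arXiv:2006.02397.
- Axelrod, B., Garg, S., Han, Y., Sharan, V., Valiant, G., 2022. On the statistical complexity of sample amplification. arXiv:2201.04315.
- Barber, R.F., Janson, L., 2022. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.
- Belloni, A., Chernozhukov, V., Chetverikov, D., Fernández-Val, I., 2019. Conditional quantile processes based on series or many regressors. *J. Econometrics* 213.
- Carter, A.V., 2002. Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* 30.
- Chen, K., Lin, Y., Wang, Z., Ying, Z., 2017. Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.
- Chernozhukov, V., 2005. Extremal quantile regression. *Ann. Statist.* 33.
- Chernozhukov, V., Fernández-Val, I., Melly, B., 2013. Inference on counterfactual distributions. *Econometrica* 81.
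- Fong, E., Holmes, C., Walker, S.G., 2023. Martingale posterior distributions. *J. R. Stat. Soc. B* 85.
- Grama, I., Nussbaum, M., 2002. Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* 11.
- Hansen, O.H., Torgersen, E.N., 1974. Comparison of linear normal experiments. *Ann. Statist.* 2.
- Hong, L.J., Hou, Y., Zhang, Q., Zhang, X., 2023. Learning to simulate: Generative metamodeling via quantile regression. arXiv:2311.17797.
- Ingster, Y.I., Suslina, I.A., 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
- Liang, Z., Zhang, Q., 2026. E-QRGMM: Efficient generative metamodeling for covariate-dependent uncertainty quantification. arXiv:2601.19256.
- Low, M.G., 1995. Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23.
- Meister, A., Reiß, M., 2013. Asymptotic equivalence for nonparametric regression with non-regular errors. *Probab. Theory Related Fields* 155.
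- Nussbaum, M., 1996. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24.
- Tran, L., Ye, T., Ding, P., Han, F., 2026. Generative modeling for the bootstrap. arXiv:2602.17052.
- Volgushev, S., Chao, S.-K., Cheng, G., 2019. Distributed inference for quantile regression processes. *Ann. Statist.* 47.

## Appendix A. Proofs of the lemmas

Assumption 2 gives $x^\top b'\asymp\sigma$ and $|\sigma'|\le C\sigma$. Also $d\asymp e^{-|z|}$ and $|d'|+|d''|\le Cd$. Hence $\sigma$, $d$ and $N$ vary by bounded factors on unit intervals.

Put $N_*=N(T)\ge\sqrt k$. In either system, a bounded cell has length of order $N_j^{-8/25}$, and every cell has $n\pi_j\ge cN_j^{17/25}$. For a fixed exponent $a$, summing geometric series over the unit intervals gives
$$\begin{aligned}
\textstyle\sum_jN_j^{-a}&\le CN_*^{8/25-a}&&(a>8/25),\\
\textstyle n\sum_j\pi_jN_j^{-a}&\le CN_*^{1-a}&&(a>1),\\
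\textstyle\sum_j\pi_jN_j^{-a}&\le Cn^{-a}&&(0<a<1).
\end{aligned}\tag{2}$$

### Proof of Lemma 1

*Step 1: One regression.* Fix an endpoint $z$, evaluate $b,\sigma,d,\delta$ there, and put $\tau=G(z)$. For a unit vector $v$, define
$$\Psi(v)=\frac1{n_0d\delta^4}\sum_{i\le n_0}x_i\big(\mathbf 1\{y_i\le x_i^\top(b+\sigma\delta^4v)\}-\tau\big).$$
This is a positive multiple of a subgradient of the pinball objective at $b+\sigma\delta^4v$.

Since $x^\top b'\asymp\sigma$ on $[z-1,z+1]$ and $\delta$ is small, the bracket has conditional mean $c(x_i)\,d\delta^4x_i^\top v$, where $c\le c(x_i)\le C$. Thus $v^\top\mathbb E\Psi(v)\ge2c_0$ for some $c_0>0$, and $\|\mathbb E\Psi(v)\|\le C$. The summands are bounded and have second moments $O(d)$. By Bernstein's inequality,
$$v^\top\Psi(v)\ge c_0,\qquad\|\Psi(v)\|\le C_0$$
for all $v$ in a fixed $c_0/(2C_0)$-net of the unit sphere, except with probability $C\exp(-cN^{1/5})$.

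Write any minimizer as $b+\sigma\delta^4Ru$ with $\|u\|=1$ and $R\ge0$, and let $v$ be a net point nearest to $u$. Convexity gives $\Psi(v)^\top(Ru-v)\le0$, while $\Psi(v)^\top u\ge\frac12\Psi(v)^\top v>0$. Hence $R\le2$. The failure probabilities sum to $o(1)$ over all endpoints, because $N_*\to\infty$.

*Step 2: Interpolation.* On a pilot interval, the interpolant depends linearly on boundedly many neighboring fits, whose spacings are of order $\delta$. It reproduces cubics, and it maps data of size $e$ to a cubic whose $j$-th derivative is $O(e\delta^{-j})$. Subtract a local Taylor cubic of $b$. The remaining data are $O(\sigma\delta^4)$ by Step 1, and the Taylor remainder has $j$-th derivative $O(\sigma\delta^{4-j})$. The bounds follow. ∎

### Proof of Lemma 2

*Step 1: The continuous forms.* Put $\|f\|_*^2=\int\|f\|^2\,\mathrm dz/d$. Hardy's inequality in the variable $\tau=G(z)$ gives $\|u\|_*\le C\|u'\|_*$ for $u$ vanishing at $\pm\infty$. Hence, for a vector- or matrix-valued multiplier $A$,
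$$\|(Au)'\|_*\le C(\|A\|_\infty+\|A'\|_\infty)\|u'\|_*.\tag{3}$$

Let $a_x=\sigma x/(x^\top b')$ and $h=dg/\sigma$, so that $I_x(g)=\|(a_x^\top h)'\|_*^2$. The functions $a_x,a_x',a_x''$ are bounded, and $\Sigma=\mathbb E[a_Xa_X^\top]\succeq c\,\mathrm{Id}$. Apply (3) to $a_x^\top h$ and to the identity $h=\mathbb E[\Sigma^{-1}a_X(a_X^\top h)]$. This gives
$$I_x(g)\le C\|h'\|_*^2\le C'I(g).$$
The difference $a_x-a_{\tilde x}$ and its derivative are $O(\|x-\tilde x\|)$, so (3) gives the Lipschitz bound. Replacing $b$ by a member of $\mathcal U_\eta(b)$ changes $a_x$ and $a_x'$ by $O(\eta)$. For fixed $h$, each form then changes by $O(\eta)\|h'\|_*^2$. This proves (a).

*Step 2: The discrete forms.* Extend $h\in\mathbb R^{pm}$ to $\mathbb R$ by interpolating linearly in $G(z)$, with zeros at $\pm\infty$. Extend $\hat a_x$ by constants outside $\Omega=[-T,T]$. On $\mathcal E$, both $\hat a_x-a_x$ and its derivative are $O(N_*^{-1/5})$ on $\Omega$.

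Let $\Pi f=d\,\pi_j^{-1}\int_{\text{cell }j}f$ on cell $j$. This is an orthogonal projection for $\|\cdot\|_*$, and
$$h^\top\Gamma_xh=\|\Pi(\hat a_x^\top h)'\|_*^2\le C\|h'\|_*^2 .$$
Let $u_x$ interpolate the knot values of $\hat a_x^\top h$ in the same way, so that $\|u_x'\|_*^2=h^\top\Gamma_xh$. Write $\mathbb E_n$ for the average over $(x_i)_{i>n_0}$ and $\hat\Sigma=\mathbb E_n[\hat a_X\hat a_X^\top]\succeq c\,\mathrm{Id}$.

The function $\mathbb E_n[\hat\Sigma^{-1}\hat a_Xu_X]$ agrees with $h$ at the knots and at $\pm\infty$. Therefore $\Pi$ maps its derivative to $h'$. By (3),
$$\|h'\|_*^2\le C\,h^\top Mh/n.\tag{4}$$
This proves (b).

*Step 3: Comparison.* Within a cell, $h'/d$ is constant. So $f=(a_x^\top h)'/d$ satisfies $|f'|\le C(\|h\|+\|h'\|)/d$ there. The bounded cells have length $o(1)$, so the Poincaré and Hardy inequalities give
$$\|\mathbf 1_\Omega(\mathrm{Id}-\Pi)(a_x^\top h)'\|_*\le o(1)\|h'\|_* .$$
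Since $\hat a_x$ is close to $a_x$, it follows that
$$\|\mathbf 1_\Omega(a_x^\top h)'\|_*^2\le h^\top\Gamma_xh+o(1)\|h'\|_*^2.$$

Let $\chi$ equal one on $[-S,S]$, vanish outside $\Omega$, and be linear in between. Then $|\chi'|\le1/(T-S)=o(1)$. Put $g=\sigma\chi h/d$. Since $\chi h=h$ at the output knots, Cauchy–Schwarz gives $h^\top\Gamma_x^\circ h\le\|(\hat a_x^\top\chi h)'\|_*^2$. Combining these estimates,
$$h^\top\Gamma_x^\circ h-o(1)\|h'\|_*^2\ \le\ I_x(g)\ \le\ h^\top\Gamma_xh+o(1)\|h'\|_*^2,\tag{5}$$
uniformly in $x$ and $h$.

By (a) and the definition of $\mathcal E$, $\mathbb E_nI_X(g)=(1+o(1))I(g)$ uniformly in $g$. A list of load at most $1-4\varepsilon$ has $K\le n$. Hence (4) and (5) give
$$\sum_lh^\top\Gamma_{x_l^*}^\circ h\le(1-4\varepsilon)nI(g)+o(n)\|h'\|_*^2\le\Big(\frac{1-4\varepsilon}{1-\varepsilon}+o(1)\Big)h^\top Mh .$$
The fraction is at most $1-3\varepsilon$, which proves (c). ∎

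### Proof of Lemma 3

*Step 1: Change of variable.* Fix $x$, and write $\phi=x^\top b$ and $\hat\phi=x^\top\hat b$. By Lemma 1, $\hat\phi'\asymp\sigma$, and $s=\phi^{-1}\circ\hat\phi$ is well defined on $[-T,T]$. Put $v(z)=s(z)-z$. From $\phi(s)=\hat\phi$, $\phi'(s)s'=\hat\phi'$ and $\phi'(s)s''=\hat\phi''-\phi''(s)s'^2$, we obtain in turn
$$v=O(\delta^4),\qquad v'=O(\delta^3),\qquad v''=O(\delta^2).$$
Now $\mathbb P\{Y(x)\le\hat\phi(z)\}=G(s(z))$. So on $[-T,T]$ the variable $\hat\phi^{-1}(Y(x))$ has the continuous density $R=d(s)s'/d$ relative to the logistic law, and
$$R=1+O(\delta^3),\qquad R'=O(\delta^2).\tag{6}$$

*Step 2: Linearization.* Let $h_0$ consist of the knot values of $d(\hat b-b)/\|\hat b'\|$. Then $\hat a_x^\top h_0=dw$ at the knots, where
$$w=\frac{\hat\phi-\phi}{\hat\phi'}=\frac{\phi(s)-\phi(z)}{\hat\phi'}=v+O(\delta^7).$$
Using $\phi'(z)=\phi'(s)-\phi''(z)v+O(\sigma v^2)$, we get
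$$w'=1-\frac{\phi'}{\hat\phi'}-\frac{w\hat\phi''}{\hat\phi'}=\frac{v'}{s'}+\frac{\phi''v-\hat\phi''w}{\hat\phi'}+O(\delta^8)=v'+O(\delta^6).$$
Thus $r=G(s)-G-dw$ satisfies $r=O(d\delta^7)$ and
$$r'=[d(s)-d-d'v]+d'(v-w)+(d(s)-d)v'+d(v'-w')=O(d\delta^6).$$

Let $p_j$ be the true probability of cell $j$, and put $\theta_j=t_{x,j}^\top h_0$. Then $p_j-\pi_j-\pi_j\theta_j$ is the increment of $r$ over the cell, with $r(\pm\infty)=0$. Hence
$$p_j/\pi_j=1+\theta_j+O(\delta_j^6),\qquad\theta_j=O(\delta_j^3).$$

*Step 3: Divergences.* Since $\sum\pi_j\theta_j=0$, (2) gives $\sum\pi_je^{\theta_j}=1+O(n^{-3/5})$. As $n^{-3/5}\le\delta_j^6$, this proves (1). Bounding KL by $\chi^2$,
$$\mathrm{KL}(p\,\|\,q_x)\le C\sum_j\pi_j\delta_j^{12}\le CN_*^{-1/5}/n .$$
By (6), the real conditional density within a bounded output cell is $1+O(N_j^{-8/25}\delta_j^2)$ times the surrogate one. In the unbounded cells the two responses coincide after truncation. The divergence within cells therefore adds at most $C\sum\pi_j^\circ N_j^{-26/25}\le CN_*^{-1/25}/n$. Finally, $N_*\ge\sqrt k$. ∎

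### Proof of Lemma 4

*Step 1: Moments.* Put $v_j=B^{-1/2}t_{x,j}$, and let $V$ have columns $\sqrt{\pi_j}\,v_j$. By Lemma 2(b), $\|V\|^2\le C/n$. In particular, $\|v_j\|\le C(n\pi_j)^{-1/2}$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $v_J$, and let $\mu_0=B^{-1/2}\Gamma_xh_0$. Since $\sum\pi_jv_j=0$,
$$\mu-\mu_0=\sum_j\pi_j\Big(\frac{q_{x,j}}{\pi_j}-1-t_{x,j}^\top h_0\Big)v_j,\qquad \Sigma-VV^\top=V\operatorname{diag}\Big(\frac{q_{x,j}}{\pi_j}-1\Big)V^\top-\mu\mu^\top .$$
From (1) and (2),
$$\begin{aligned}
\|\mu-\mu_0\|&\le Cn^{-1/2}\big(\textstyle\sum\pi_j\delta_j^{12}\big)^{1/2}\le CN_*^{-1/10}/n,\\
\|\Sigma-VV^\top\|_F&\le Cn^{-1}\big[(\textstyle\sum\delta_j^6)^{1/2}+\sum\pi_j\delta_j^6\big]\le CN_*^{-7/50}/n,\\
\mathbb E\|v_J-\mu\|^3&\le Cn^{-1}\textstyle\sum(n\pi_j)^{-1/2}\le CN_*^{-1/50}/n .
\end{aligned}$$

*Step 2: Lindeberg's exchange.* Let $\xi$ be standard normal and $A$ a Borel set. The third derivative of $y\mapsto\mathbb P(y+\xi\in A)$ in any unit direction is bounded by an absolute constant, as one sees by differentiating the Gaussian density.

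Expand this function about $\mu$, once at $v_J$ and once at an $\mathcal N(\mu,\Sigma)$ vector. The terms up to second order have equal expectations. The Gaussian third absolute central moment is at most $C(\operatorname{tr}\Sigma)^{3/2}\le C\,\mathbb E\|v_J-\mu\|^3$. Hence $v_J+\xi$ is within TV distance $C\,\mathbb E\|v_J-\mu\|^3$ of $\mathcal N(\mu,\mathrm{Id}+\Sigma)$.

By the Gaussian KL formula and Pinsker's inequality, the latter law is within $C(\|\mu-\mu_0\|+\|\Sigma-VV^\top\|_F)$ of $\mathcal N(\mu_0,\mathrm{Id}+VV^\top)$. Multiplying by $B^{1/2}$ completes the proof. ∎

## Appendix B. Proofs of the main results

### Proof of Theorem 1

*Step 1: Parts (a) and (c).* In the proof of Lemma 3, $|s(z)-z|\le1$. Each tail probability is thus at most $G(1-S)\le k/n$.

Lemma 2(c) and $(1+\varepsilon)^{-1}-\varepsilon\ge1-2\varepsilon$ show that the algorithm does not halt early. To bound the number of answers, take $h=\hat b'(0)$ at the knot $0$ and $h=0$ at all other knots. Then $h^\top\Gamma_x^\circ h=h^\top\Gamma_xh$ is positive and independent of $x$, so $M_l\succeq0$ forces $l\le n$.

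*Step 2: The initial state.* Condition on $\mathcal H$ and on the procedure's seed. The labels $J_i$ are independent. By Lemma 3 and Pinsker's inequality, we may replace their laws by $q_{x_i}$ at a TV cost of $Ck^{-1/100}$.

Now apply Lemma 4 to the summands of $\zeta+\sum t_{x_i,J_i}$ one at a time, taking $B$ to be $\varepsilon M$ plus the matrices $\Gamma_{x_i}$ already exchanged. The sum is within $Ck^{-1/100}$ of $\mathcal N(Mh_0,(1+\varepsilon)M)$. Hence $W_0$ is within that distance of $\mathcal N(M_0h_0,M_0)$.

*Step 3: One query.* Let $M'=M_{l-1}-\Gamma_x^\circ\succeq\varepsilon M$. Take independent $J\sim q_x^\circ$ and $W'\sim\mathcal N(M'h_0,M')$, and put $W=W'+t_{x,J}^\circ$. Writing $t=t^\circ_{x,j}$, the joint density of $(J,W)$ at $(j,w)$ is proportional to
$$\pi_j^\circ\exp\big\{t^\top h_0+(w-t)^\top h_0-\tfrac12(w-t)^\top M'^{-1}(w-t)\big\}.$$
The two terms $t^\top h_0$ cancel. The conditional law of $J$ given $W$ is therefore exactly the law in step 2 of the algorithm, whatever $h_0$ is. So steps 2 and 3, applied to $W$, return the independent pair $(J,W')$. By Lemma 4, the law of $W$ is within $Ck^{-1/100}/n$ of $\mathcal N(M_{l-1}h_0,M_{l-1})$.

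*Step 4: Induction.* Define the *ideal law* at time $l$ as follows: the transcript is produced by fresh surrogate runs, and given the transcript, $W_l\sim\mathcal N(M_lh_0,M_l)$. Freeze the state once the procedure stops or the algorithm halts.

The next query is a function of the transcript. By Step 3, one round of the algorithm maps the ideal law at time $l-1$ to within $Ck^{-1/100}/n$ of the ideal law at time $l$. Markov kernels do not increase TV distance, so the total error after $n$ rounds is at most $Ck^{-1/100}$.

Finally, Lemma 3 and the chain rule bound the KL divergence between the truncated real transcript and the surrogate transcript by $Ck^{-1/50}$. Pinsker's inequality gives (b). ∎

### Proof of Theorem 2

*Step 1: Achievability.* By Lemma 2(a), for small $\varepsilon$ and $\eta$ the load is eventually at most $1-4\varepsilon$ throughout $\mathcal U_\eta(b)$. By Theorem 1(a), clipping a truncated run gives the clipped real run. Part (a) follows from Theorem 1 applied to $\mathcal B(2L)$.

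*Step 2: A fixed bad direction.* Suppose that the error in (b) tends to zero along a subsequence. If $K>2n$, keep only the first $2n$ queries, whose load is at least two. Along a further subsequence, the measures placing mass $1/n$ at each query converge weakly to a measure $\nu$.

By Lemma 2(a), the functions $x\mapsto I_x(g)/I(g)$ are uniformly bounded and Lipschitz, so their integrals converge uniformly in $g$. Hence $\int I_x(g)\,\nu(\mathrm dx)>I(g)$ for some fixed $g$. By mollification we may take $g$ smooth.

*Step 3: Data processing.* Let $b_t=b+tg$, which lies in $\mathcal U_\eta(b)$ for small $t$, and let $\phi=x^\top b$. Under $b_t$, the variable $\phi^{-1}(Y(x))$ is the image of a logistic variable under
$$z\mapsto z+t\,x^\top g(z)/\phi'(z)+O(t^2).$$
The expansion holds in $C^1$, and the map is the identity outside the support of $g$. The density relative to the logistic law is therefore $1-t(d\,x^\top g/\phi')'/d+O(t^2)$. The Hellinger affinity between single runs under $b$ and $b_t$ is then $1-t^2I_x(g)/8+O(t^3)$, uniformly in $x$.

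For large $n$, the clipping points agree under $b$ and $b_t$ and lie outside the region where the two laws differ. Clipping thus leaves the affinity unchanged.

Take $t=n^{-1/2}$. The affinity between the two laws of the dataset tends to $\exp\{-I(g)/8\}$. The affinity between the two target laws tends to the strictly smaller number $\exp\{-\int I_x(g)\,\nu(\mathrm dx)/8\}$. A Markov kernel cannot decrease affinity, and affinity is uniformly continuous in TV distance. This is a contradiction. ∎

### Proof of Theorem 3(a)

*Step 1: Reduction to one covariate.* Take $k=\lceil\log n\rceil$, and work conditionally on $\mathcal H$, on the event $\mathcal E$. During training, run Algorithm 1 at $x^*$ for $n'=\lfloor cn\rfloor$ queries, with $c$ small enough for Theorem 1(c) to apply.

At TV cost $o(1)$, we may treat its variables $Z_1,\dots,Z_{n'}$ as independent with density $R$ relative to $\nu$, the logistic law projected onto $[-S,S]$. Here $R$ is given by (6), extended by $p_j/\pi_j^\circ$ at the two atoms. Truncation affects $K$ real runs with probability at most $2Kk/n\to0$. It therefore suffices to approximate $R^{\otimes K}$ and apply the map $z\mapsto x^{*\top}\hat b(z)$.

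*Step 2: Bias.* On each pilot interval, $\hat b$ is a cubic whose derivatives are $O(\sigma)$. So the first four derivatives of $s$ are bounded there, and $|R'''|\le C$.

Split each pilot interval into equal pieces of length of order $N^{-2/13}$, and count each atom as a piece. Let $\mathsf P$ be the projection in $L^2(\nu)$ onto functions that are quadratic on each piece. Its rank is $H\le Cn^{2/13}$, and it is bounded in the supremum norm on each piece. The density $\bar R=\mathsf PR$ satisfies $|\bar R-R|\le CN^{-6/13}$. Hence
$$K\|R-\bar R\|_2^2\le CKn^{-12/13}\to0 .$$
Both densities tend uniformly to one, so $R^{\otimes K}$ and $\bar R^{\otimes K}$ are within TV distance $o(1)$.

*Step 3: Fluctuation.* Let $\hat R$ be the empirical projection estimator, defined by $\langle\hat R,f\rangle=\sum_l\mathsf Pf(Z_l)/n'$. It integrates to one, and
$$\mathbb E\|\hat R-\bar R\|_2^2\le \frac{CH}n,\qquad\mathbb E\|\hat R-\bar R\|_\infty^2\le C\sum_{\text{pieces}}\frac1{n\,\nu(\text{piece})}\to0 .$$
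The generator draws independently from $\hat R$ if $\hat R\ge0$, and from $\nu$ otherwise. Choose $\omega\to\infty$ with $\omega K^2H/n^2\to0$. The event
$$A=\{\|\hat R-\bar R\|_\infty\le1/4,\ \|\hat R-\bar R\|_2^2\le\omega H/n\}$$
has probability tending to one.

Let $\mathcal L$ be the density of $\mathbb E[\mathbf 1_A\hat R^{\otimes K}]$ relative to $\bar R^{\otimes K}$. Its mean is $\mathbb P(A)$. Take an independent copy $(\tilde R,\tilde A)$ and put $f=(\tilde R-\bar R)/\bar R$. The second moment of $\mathcal L$ is
$$\mathbb E\big[\mathbf 1_A\mathbf 1_{\tilde A}(1+\langle\hat R-\bar R,f\rangle)^K\big]\le\mathbb E\big[\mathbf 1_{\tilde A}\,e^{K\langle\hat R-\bar R,f\rangle}\big].$$
Given $\tilde R$ in $\tilde A$, the exponent is a sum of independent, centered, uniformly bounded terms. Its variance is at most $CK^2\|f\|_2^2/n\le C\omega K^2H/n^2\to0$. The second moment is therefore at most $1+o(1)$, and $\mathcal L\to1$ in $L^2$. ∎

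### Proof of Theorem 3(b)

*Step 1: A family of simulators.* Constants here may depend on $b$ and $\eta$. By discarding outputs, assume $K\le n$. Put $\omega=K/n^{12/13}$, and split $[1/4,3/4]$ into $H$ equal intervals.

Fix a smooth, nonzero, compactly supported function on $(0,1)$ that is odd about $1/2$ and nonnegative on the left half. Let $\varphi_j$ be its copy on the $j$-th interval. For $\theta\in\{\pm1\}^H$, let $F_\theta$ be the distribution function on $[0,1]$ with density $1+\alpha\sum_j\theta_j\varphi_j$, where $\alpha=cH^{-3}$.

For small $c$ and large $H$, the simulators $\beta\circ F_\theta^{-1}$ correspond to members of $\mathcal U_\eta(b)$. Choose $H$ so that $\Lambda=K\alpha^2\asymp\log\omega$. Then $H\asymp(K/\Lambda)^{1/6}$.

Transform each response by its conditional distribution function under $b$. Real responses then have law $F_\theta$, independently of the covariate. Let $w\in\mathbb R^H$ have $j$-th coordinate $+1$ or $-1$ when the transformed response lies in the left or right half of the $j$-th interval, and $0$ otherwise. Clipping does not affect $w$. For a real run, $\mathbb Ew=c_1\alpha\theta/H$ with $c_1>0$.

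*Step 2: A test.* Let $\bar w$ be the average of $w$ over the $K$ outputs, and let $\bar w_1,\bar w_2$ be its averages over the two halves. Accept if every interval has empirical frequency at most $1/H$ and
$$\theta^\top\bar w\ge\tfrac23c_1\alpha,\qquad\bar w_1^\top\bar w_2\le\alpha^2/\sqrt H .$$

Under independent draws from any law, $\operatorname{Var}(\theta^\top\bar w)\le1/K=\alpha^2/\Lambda$. Suppose the law gives each interval mass at most $2/H$ and has $\mathbb Ew=\mu$. Then $\operatorname{Cov}(w)\preceq(2/H)\mathrm{Id}$, so $\bar w_1^\top\bar w_2$ has mean $\|\mu\|^2$ and variance at most
$$C\Big(\frac{\|\mu\|^2}{KH}+\frac1{K^2H}\Big).$$
Since $\Lambda\to\infty$ and $H^2/K\to0$, Chebyshev's inequality shows that real runs are accepted with probability tending to one.

It also shows that draws from $\hat P$, with $\mathbb E_{\hat P}w=\hat\mu$, are accepted with probability $o(1)$, uniformly, unless all masses are at most $2/H$, $\theta^\top\hat\mu\ge c_1\alpha/3$, and $\|\hat\mu\|^2\le2\alpha^2/\sqrt H$. These conditions imply that $u=\hat\mu/\|\hat\mu\|$ satisfies $\theta^\top u\ge cH^{1/4}$. Set $u=0$ if $\hat\mu=0$.

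*Step 3: The data cannot supply this direction.* Let $\theta$ be uniform on $\{\pm1\}^H$. The likelihood factors over the intervals, so the $\theta_j$ are independent given the data. Let $\bar\theta$ be their posterior mean.

By Pinsker's inequality, $\mathbb E\|\bar\theta\|^2$ is at most twice the mutual information between $\theta$ and the data. That information is at most $Cn\alpha^2$. Hence $\mathbb E(\theta^\top u)^2\le1+Cn\alpha^2$, and
$$\mathbb P(\theta^\top u\ge cH^{1/4})\le\frac{Cn\Lambda}{K\sqrt H}\le C\Big(\frac\Lambda\omega\Big)^{13/12}\to0 .$$
For some $\theta$, the test therefore accepts the generated runs with probability $o(1)$ and the real runs with probability $1-o(1)$. ∎

### Proof of Proposition 1

Let $\mathcal X=\{(1,v):|v|\le1\}$, let the design put equal mass on $v=\pm1$, and query $v=0$. Fix $t>0$. Let $Y$ be uniform on $[0,1]$ under $b_0$, and uniform on $[t(1\pm v)/n,1]$ under $b_\pm$. For large $n$, all three curves lie in one class $\mathcal B(L)$, with $L$ independent of $t$.

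Suppose a generator has $\mathrm{err}_0\le e$ under all three. Let $A$ be the event that some output is below $t/n$. Then
$$\mathbb P_\pm(A)\le e,\qquad\mathbb P_0(A)\ge1-(1-t/n)^K-e .$$
Let $D_\pm$ be the event that no offline run with $v=\pm1$ has response below $2t/n$. On $D_\pm$, the likelihood under $b_0$ is at most that under $b_\pm$. Also $\mathbb P_0(D_+^c\cap D_-^c)\le t^2$, by a union bound over pairs of runs. Therefore $\mathbb P_0(A)\le2e+t^2$, and
$$3e\ge1-\exp(-tK/n)-t^2 .$$
If $\liminf K/n>0$, the right side is bounded away from zero for a small fixed $t$. ∎
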